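# Successive Linear Programming with Redrawn Noise: Tight Complexity from Expectation to Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of a nonlinear program are evaluated with random noise, feasibility may be demanded on average or with a prescribed probability. Hansknecht, Kirches, and Manns [9] ask how the feasibility residual of noisy successive linear programming can be controlled, and how it relates to these two notions. We give an answer for bounded noise that is redrawn at every evaluation, and for every constraint that is an average of quantiles. We assume Lipschitz gradients, noisy gradients that are consistent with the noisy values, and $s$ bounded derivatives of the quantiles and their gradients with respect to the probability level.

A successive linear programming method that sorts its evaluations finds an $\varepsilon$-critical point with probability at least $4/5$ after $O(\varepsilon^{-4}V(c\varepsilon))$ evaluations, in any dimension. Here $V$ is an explicit functional of the averaging measure. In high dimension, every algorithm needs $\Omega(\varepsilon^{-4}V(C\varepsilon))$ evaluations. The complexity is therefore $\Theta(\varepsilon^{-4})$ for expectation constraints and $\Theta(\varepsilon^{-4-1/s})$ for chance constraints. Under a uniform constraint qualification, exact feasibility is attained at the same order of cost.

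If smooth scenarios may be evaluated repeatedly, chance constraints still require $\Omega(\varepsilon^{-3-1/s})$ evaluations in high dimension, whereas $O(\varepsilon^{-3})$ are known to suffice for minimizing an expectation. We do not prove that this last lower bound is tight.

## 1 Introduction

Exact penalty methods reduce nonlinear programs to the form

$$\min_{x\in\mathbb R^n}\ \phi(x):=\omega(F(x)),\tag{P}$$

with a convex polyhedral function $\omega:\mathbb R^p\to\mathbb R$ and a smooth, possibly nonconvex map $F$. Suppose that an evaluation at $x$ returns only random values $\tilde F_i(x)$ and random gradients $\tilde F_i'(x)$. One must then decide what the constraint "$\tilde F_i(x)\le0$" means.

Let $Q_i(x,\cdot)$ be the quantile function of $\tilde F_i(x)$. For a probability measure $\mu_i$ on $[0,1]$, we set

$$F_i(x):=\int_0^1Q_i(x,u)\,\mu_i(du).\tag{1}$$

For Lebesgue measure, $F_i(x)\le0$ is the *expectation constraint* $\mathbb E\tilde F_i(x)\le0$. For the point mass at $1-\alpha$, it is the *chance constraint* $\mathbb P(\tilde F_i(x)>0)\le\alpha$. Other measures give the conditional value-at-risk and all spectral risk measures [1]. We determine how many evaluations each choice costs.

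**Noisy functions.** Hansknecht, Kirches, and Manns [9] show that a stabilized successive linear programming method visits a critical region infinitely often if the noise is bounded. Sequential quadratic programming has comparable guarantees for equality [14] and inequality constraints [13]. These results allow arbitrary bounded errors, so their accuracy is limited by the noise level. The conclusion of [9] asks for the asymptotics of the feasibility residual, for means to control it, and for its relation to chance and expectation constraints.

The penalty parameter alone does not give this control. Consider $\phi(x)=-x+\nu x_+$ with $\nu>1$, exact derivatives, and bounded noise in the constraint value. A full linear programming step of fixed radius $\Delta$ is the negative of the noisy constraint value, clipped to $[-\Delta,\Delta]$. The iterates stay bounded, so the clipped values average to zero. This is a condition on the mean for large $\Delta$ and approximates one on the median for small $\Delta$. It does not involve $\nu$.

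Nonconvex chance constraints have been treated by stochastic approximation [2, 11] and by sample-based approximation [6, 15]. The closest method to ours is that of Peña-Ordieres, Luedtke, and Wächter [15], which combines a smoothed sample quantile with an exact penalty and a trust region. Hong [10] expresses quantile gradients as conditional expectations, and Liu and Hong [12] estimate them with kernels. We know of no earlier matching upper and lower complexity bounds for nonconvex chance constraints.

For expectations, Arjevani et al. [3] prove an $\Omega(\varepsilon^{-4})$ lower bound. Their noise has bounded variance, but its size grows as $\varepsilon\to0$. With smooth scenarios that can be evaluated at two points, variance reduction achieves $O(\varepsilon^{-3})$ [8].

**Contribution.** We work under Assumptions 1–3 below. In particular, the noise is random and bounded, and the quantiles have smoothness $s$ in the level. We associate a function $V_\mu$ with each measure $\mu$ and prove the following.

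1. A successive linear programming method reaches criticality $\varepsilon$ with $O(\varepsilon^{-4}V_\mu(c\varepsilon))$ evaluations (Theorem 3.3). Under a uniform constraint qualification, it also controls the feasibility residual (Corollary 3.4).
2. For every $\mu$, every algorithm needs $\Omega(\varepsilon^{-4}V_\mu(C\varepsilon))$ evaluations with redrawn noise, in a dimension polynomial in $1/\varepsilon$ (Theorem 4.3).
3. In high dimension, chance constraints remain harder than expectations when smooth scenarios can be stored and reused without restriction (Theorem 4.4).

For $s=1$, and for minimizing a single function (1) or the equivalent problem with one constraint, the bounds are:

| | Expectation | Chance constraint |
|---|---|---|
| Redrawn noise | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-5})$ |
| Reusable smooth scenarios | $O(\varepsilon^{-3})$ by [8] | $\Omega(\varepsilon^{-4})$ and $O(\varepsilon^{-5})$ |

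With redrawn noise, the order is $\varepsilon^{-4}$ if and only if $\mu$ has a square-integrable density. For $s=1$, every exponent between $4$ and $5$ occurs.

Several ingredients are borrowed. Weighting observations by rank is classical [17]. The duality for $V_\mu$ follows the theory of linear functional estimation [7]. The damped step is of the Frank–Wolfe type used for composite problems in [16]. Gated chains with hidden directions come from [5, 3].

The main new construction is a chain whose hidden directions must all be found in one shared block of variables. A single bounded noise vector can then conceal each of them in turn. We claim no priority for the special case of expectations.

**Structure of the Remainder.** Section 2 presents the algorithm, and Section 3 analyzes it. Section 4 contains the lower bounds, and Section 5 concludes. Two technical lemmas are proved in the appendices.

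## 2 A Rank-based Successive Linear Programming Algorithm

Norms of vectors are Euclidean, norms of matrices are spectral, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. Fix an integer $s\ge1$. For a scalar or vector function $\psi$ on an interval, let $|\psi|_s$ be the largest of the Lipschitz constants of $\psi,\psi',\dots,\psi^{(s-1)}$.

To average out gradient noise, we replace $\mu$ by a density. Call $w\in L^2(0,1)$ *$\delta$-admissible* for $\mu$ if

$$\Big|\int_0^1\psi w\,du-\int\psi\,d\mu\Big|\le\delta\qquad\text{for all }\psi:[0,1]\to\mathbb R\text{ with }|\psi|_s\le1.$$

The admissible functions form a closed convex set. We define

$$V_\mu(\delta):=\min\{\|w\|_2^2: w\text{ is $\delta$-admissible for }\mu\}.$$

**Lemma 2.1.** *Let $0<\delta\le1$.*

*(a) Every $\mu$ satisfies $1\le V_\mu(\delta)\le s^2\lceil\delta^{-1/s}\rceil$.*

*(b) If $\mu$ is a point mass, then $V_\mu(\delta)=\Theta(\delta^{-1/s})$.*

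*(c) $V_\mu$ is bounded if and only if $\mu$ has a density in $L^2(0,1)$.*

*(d) If $s=1$ and $\mu$ has density $\lambda(1-u)^{\lambda-1}$ with $0<\lambda<1/2$, then $V_\mu(\delta)=\Theta(\delta^{-(1-2\lambda)/(1+\lambda)})$.*

*(e) There is a function $\psi$ with $|\psi|_s\le1$, $\int\psi\,d\mu=\delta$, and $\|\psi\|_2^2\le4\delta^2/V_\mu(\delta)$.*

*Proof.* See Appendix B. ∎

**Algorithm.** The trust region is a fixed polytope $P$ with

$$\{d:\|d\|\le1/2\}\subset P\subset\{d:\|d\|\le1\}.$$

By [4], such a polytope can be described with $O(n)$ linear inequalities and auxiliary variables. Let $L^\omega$ be a Lipschitz constant of $\omega$, and put $M:=L^\omega\sqrt p$.

> **Algorithm 1.** Given $x_0$ and tolerances $\delta_k\in(0,1]$, repeat for $k=0,1,\dots$
>
> 1. Let $w_i$ be the $\delta_k$-admissible function of least norm for $\mu_i$. Perform $N=\lceil\delta_k^{-2}\max_i\|w_i\|_2^2\rceil$ evaluations at $x_k$.
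> 2. For each component $i$, sort the evaluations by increasing value, breaking ties by index. Let $(Y_{ij},G_{ij})$ be the value and gradient in position $j$. Set
> $$w_{ij}=\int_{(j-1)/N}^{j/N}w_i\,du,\qquad \hat F_i=\sum_jw_{ij}Y_{ij},\qquad \hat J_i=\sum_jw_{ij}G_{ij}.$$
> 3. Let $\hat J$ have rows $\hat J_i$. Solve the linear program $d_k\in\arg\min_{d\in P}\omega(\hat F+\hat Jd)$, and set $\hat\Psi_k=\omega(\hat F)-\omega(\hat F+\hat Jd_k)$.
> 4. Set $t_k=\min(1,\hat\Psi_k/M)$ and $x_{k+1}=x_k+t_kd_k$.

Any other admissible weights may be used; they change only the batch size. For a chance constraint with $s=1$, Appendix B shows that it suffices to average a fraction of about $\delta_k$ of the evaluations, namely those with rank near $(1-\alpha)N$. The method needs neither an acceptance test nor a stabilization parameter.

## 3 Convergence Analysis of Algorithm 1

We state the assumptions in Section 3.1, bound the model error in Section 3.2, and prove convergence in Section 3.3.

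### 3.1 Standing Assumptions and Stationarity

The bounds below are normalized to one. Any finite bounds can be brought to this form by scaling $F$ and absorbing the factor into $\omega$.

**Assumption 1.** The function $\omega$ is convex, polyhedral, and $L^\omega$-Lipschitz. Each $\nabla F_i$ is $1$-Lipschitz, and $\phi(x_0)-\inf\phi\le D$ for some $D>0$.

**Assumption 2.** The functions $Q_i$ and $\nabla_xQ_i$ are continuous on $\mathbb R^n\times[0,1]$. Each evaluation is drawn afresh from a law depending only on $x$, and it admits a representation

$$\tilde F_i(x)=Q_i(x,U_i),\qquad\tilde F_i'(x)=\nabla_xQ_i(x,U_i)+Z_i,$$

where $U_i$ is uniform on $[0,1]$, $\mathbb E[Z_i\mid U_i]=0$, and $\|Z_i\|\le1$. Different components may be dependent.

**Assumption 3.** For all $x$ and $i$, we have $|Q_i(x,\cdot)|_s\le1$ and $|\nabla_xQ_i(x,\cdot)|_s\le1$.

These assumptions give $|\tilde F_i-F_i|\le1$ and $\|\tilde F_i'-\nabla F_i\|\le2$, so the noise is bounded as in [9]. The values may have atoms. In that case we use

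$$Q_i(x,u)=Q_i(x,u')\quad\Longrightarrow\quad\nabla_xQ_i(x,u)=\nabla_xQ_i(x,u').\tag{2}$$

Indeed, for $u<u'$ the point $x$ minimizes the nonnegative function $Q_i(\cdot,u')-Q_i(\cdot,u)$.

The condition $\mathbb E[Z_i\mid U_i]=0$ holds for additive noise of a fixed law whose gradient part is centered and independent of the value part. It also holds when the evaluation is the value and gradient of a random $C^1$ *scenario* $g(\cdot,\xi)$ with locally uniformly bounded gradients. To see this, differentiate $\mathbb Ef(g(x,\xi))=\int_0^1 f(Q(x,u))\,du$ for $f$ with continuous, compactly supported derivative:

$$\mathbb E[f'(g)\nabla_xg]=\int_0^1f'(Q)\nabla_xQ\,du.\tag{3}$$

Hence $\nabla_xQ$ is the conditional mean of the gradient given the value, which is Hong's identity [10]. Within an atom, $U$ is chosen by independent randomization.

We use the criticality measure of [9] with the Euclidean ball,

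$$\Psi(x):=\phi(x)-\min_{\|d\|\le1}\omega(F(x)+F'(x)d).$$

It is continuous and vanishes exactly at the critical points of (P). If $p=1$ and $\omega(z)=z$, then $\Psi=\|\nabla F\|$.

### 3.2 Analysis of the Model Function

Define the model error in iteration $k$ by

$$e_k:=L^\omega\big(2\|\hat F-F(x_k)\|+\|\hat J-F'(x_k)\|\big).$$

**Lemma 3.1.** *Under Assumptions 2 and 3, $\mathbb Ee_k^2\le100M^2\delta_k^2$.*

*Proof.* Condition on $x_k$, fix a component, and drop both indices. Let $U_{(1)}\le\dots\le U_{(N)}$ be the ordered levels, let $Z_{(j)}$ be the noise of the evaluation in position $j$, and put $\psi=\nabla_xQ(x,\cdot)$. By (2),

$$\hat J-\nabla F=\sum_jw_jZ_{(j)}+\int_0^1w(u)\big[\psi(U_{(\lceil Nu\rceil)})-\psi(u)\big]du+\Big[\int_0^1\psi w\,du-\int\psi\,d\mu\Big].$$

Given all levels, the order is fixed and the $Z_{(j)}$ are independent and centered. The first term therefore has second moment at most $\sum_jw_j^2\le\|w\|_2^2/N\le\delta^2$.

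The variable $U_{(j)}$ has mean $j/(N+1)\in[(j-1)/N,j/N]$ and variance at most $1/(4N)$. Thus $\mathbb E(U_{(\lceil Nu\rceil)}-u)^2\le4/N$. By Minkowski's inequality, the second term has root mean square at most $2\|w\|_2/\sqrt N\le2\delta$.

The third term has norm at most $\delta$, by admissibility applied to $\langle v,\psi\rangle$ for unit vectors $v$.

Each gradient estimate thus has root mean square error at most $4\delta$. The same argument with $\psi=Q(x,\cdot)$ and without the first term gives $3\delta$ for each value. Summing squares over the components yields $(\mathbb Ee_k^2)^{1/2}\le L^\omega\sqrt p\,(6+4)\delta_k$. ∎

**Lemma 3.2.** *Under Assumption 1,*

$$\min(\Psi(x_k),M)^2\le32M\big(\phi(x_k)-\phi(x_{k+1})\big)+40e_k^2.$$

*Proof.* Let $\ell(d)=\omega(F(x_k)+F'(x_k)d)$. For $d\in P$, the reduction $\ell(0)-\ell(d)$ differs from the estimated reduction by at most $e_k$. Convexity of $\ell$ gives

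$$\ell(t_kd_k)\le\phi(x_k)-t_k(\hat\Psi_k-e_k).$$

The linearization error is at most $Mt_k^2/2$, and $\hat\Psi_k\ge Mt_k$. Therefore

$$\phi(x_k)-\phi(x_{k+1})\ge\tfrac12Mt_k^2-t_ke_k\ge\tfrac14Mt_k^2-e_k^2/M.\tag{4}$$

Since $P$ contains the ball of radius $1/2$, convexity also gives $\Psi(x_k)\le2(\hat\Psi_k+e_k)$. Considering $t_k<1$ and $t_k=1$ separately, we obtain $\min(\Psi(x_k),M)\le2(Mt_k+e_k)$. The square of the right side is at most $8M^2t_k^2+8e_k^2$. Now apply (4). ∎

### 3.3 Global Convergence Theorem

**Theorem 3.3.** *Let Assumptions 1–3 hold.*

*(a) If $\sum_k\delta_k^2<\infty$, then $\Psi(x_k)\to0$ almost surely.*

*(b) Let $0<\varepsilon\le M$, $\delta_k=\delta:=\varepsilon/(200M)$, and $K=\lceil320MD/\varepsilon^2\rceil$. A uniformly chosen point among $x_0,\dots,x_{K-1}$ satisfies $\Psi\le\varepsilon$ with probability at least $4/5$. The number of evaluations is at most*

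$$K\,\big\lceil\delta^{-2}\max_iV_{\mu_i}(\delta)\big\rceil .$$

*Proof.* Lemmas 3.1 and 3.2 give, for every $K$,

$$\mathbb E\sum_{k<K}\min(\Psi(x_k),M)^2\le32MD+4000M^2\sum_{k<K}\delta_k^2 .$$

In (a), the infinite series has finite expectation, so its terms tend to zero almost surely. In (b), the right side is at most $K\varepsilon^2/5$, and Markov's inequality applies. ∎

We now consider the constrained problem

$$\min_x F_1(x)\quad\text{s.t.}\quad v(x):=\max_{2\le i\le p}F_i(x)\le0.\tag{NLP}$$

We impose a uniform condition of Mangasarian–Fromovitz type.

**(MF)** There are $G,\kappa>0$ such that, whenever $v(x)>0$, we have $\|\nabla F_1(x)\|\le G$ and some $d$ with $\|d\|\le1$ satisfies $\max_{i\ge2}(F_i(x)+\langle\nabla F_i(x),d\rangle)\le v(x)-\kappa$.

For $\nu\ge1+G/\kappa$ and a margin $b\ge0$, we use

$$\omega(z)=z_1+\nu\max(0,z_2+b,\dots,z_p+b).$$

**Corollary 3.4.** *Let Assumptions 1–3 and (MF) hold.*

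*(a) With $b=0$ in Theorem 3.3(a), almost surely $v(x_k)_+\to0$ and every accumulation point is a KKT point of (NLP).*

*(b) With $b=\varepsilon<\kappa$ in Theorem 3.3(b), the following holds with probability at least $4/5$. The output is feasible for (NLP), and there are multipliers $\lambda_i\ge0$ with*

$$\Big\|\nabla F_1+\sum_{i\ge2}\lambda_i\nabla F_i\Big\|\le\varepsilon,\qquad\sum_{i\ge2}\lambda_i|F_i|\le(1+\nu)\varepsilon.\tag{5}$$

*Proof.* Let $v(x)>0$. Take $d$ from (MF) and $t=\min(1,(v(x)+b)/\kappa)$. By convexity, the step $td$ reduces the linearized penalty term by at least $\nu t\kappa$. It increases the linearized objective by at most $Gt$. Hence

$$\Psi(x)\ge t\kappa=\min(v(x)+b,\kappa).$$

This proves both feasibility claims. By the minimax theorem,

$$\Psi=\min_{\lambda\ge0,\ \sum_i\lambda_i\le\nu}\Big\{\Big\|\nabla F_1+\sum_{i\ge2}\lambda_i\nabla F_i\Big\|+\Big[\nu(v+b)_+-\sum_{i\ge2}\lambda_i(F_i+b)\Big]\Big\}.$$

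Both terms in the braces are nonnegative. This gives (5), and it gives the KKT conditions when $\Psi=b=0$. ∎

**Interpretation of Theorem 3.3.** For a chance constraint, feasibility in (b) means that the violation probability is at most $\alpha$, without any tolerance. For fixed $M$ and $D$, Lemma 2.1 bounds the cost by $O(\varepsilon^{-4-1/s})$. The cost is $O(\varepsilon^{-4})$ for expectations and for the conditional value-at-risk at a fixed level. A joint chance constraint is covered if the maximum of its noisy components satisfies the assumptions.

For a chance constraint, regularity is needed only near the level. Suppose that Assumption 3 holds within distance $h_0\le1$ of $1-\alpha$, and that $Q$ and $\nabla_xQ$ vary by at most one over all levels. If $\delta^{1/s}\le h_0/2$, the weight constructed in Appendix B is supported within $h_0/2$ of $1-\alpha$. For $u$ in its support and any $u'$, the functions $\psi$ in Lemma 3.1 satisfy $\|\psi(u')-\psi(u)\|\le(2/h_0)|u'-u|$. Only the constants in the proof change. This includes the uniform noise on balls used in [9].

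## 4 Lower Bounds

An algorithm may be randomized and may query arbitrary points. It learns about the instance only through evaluations. All instances have $p=1$, $\omega(z)=z$, and $x_0=0$.

The bounds transfer to the constrained problem

$$\min_{x,t}\ t\quad\text{s.t.}\quad F(x)-t\le0.$$

This problem satisfies (MF) with $G=\kappa=1$. For $\varepsilon\le1/2$, condition (5) implies $\|\nabla F(x)\|\le2\varepsilon$.

### 4.1 A Chain with a Shared Workspace

Write $y=(y^0,\dots,y^T)$ with blocks in $\mathbb R^r$. The instance hides *keys* $\theta_1,\dots,\theta_T\in\mathbb R^r$. We call them *regular* if all their norms lie in $[0.9,1.1]$. Informally, key $i$ must first be found in the workspace $y^0$. It can then be stored in $y^i$, which opens the search for the next key.

Put $\zeta(v)=\sqrt{1+\|v\|^2}$ and $\varrho(v)=\nabla\zeta(v)=v/\zeta(v)$. Define the *scores*

$$a_i=10\langle\theta_i,\varrho(y^0)\rangle,\qquad b_i=10\langle\theta_i,\varrho(y^i)\rangle.$$

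For regular keys, they lie in $[-11,11]$. We say that $y$ *touches* key $i$ if $a_i>1$ or $b_i>1$.

Fix a smooth function $\gamma$ with $0\le\gamma'\le2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$m_i=\gamma(b_i-1),\qquad\chi_i=(1-m_i)\prod_{j<i}m_j,\qquad\eta_i=\gamma(8\chi_i-5).$$

Then $\sum_i\chi_i\le1$, and $\eta_i>0$ requires $\chi_i>3/4$. At most one $\eta_i$ is therefore nonzero. Define

$$S=\sum_{i=1}^T\eta_ia_i,\qquad R=\sum_{i=0}^T\zeta(y^i)-\sum_{i=1}^T\big[2200\,b_i\gamma(b_i)+\eta_i\gamma(a_i)(b_i+11)\big],\qquad H=R-S.$$

Let $R_i$ be $R$ with the bracketed terms of index at least $i$ removed. Let $S_i$ be $S$ with $m_i$ replaced by zero. Then $R_i$ involves only $\theta_1,\dots,\theta_{i-1}$. Apart from these keys, $S_i$ involves only the score $a_i$, and it is affine in that score.

**Lemma 4.1.** *There is an absolute constant $C_0\ge11$ such that the following hold for regular keys.*

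*(a) The quantities $|S|$, $\|\nabla S\|$, $\|\nabla^2S\|$, $\|\nabla^2R\|$, and $\|\nabla^2H\|$ are at most $C_0$. Along every line of unit speed, $\sum_i(|\dot\chi_i|+|\ddot\chi_i|)\le C_0$. Moreover, $H(0)-\inf H\le C_0T$.*

*(b) If $y$ does not touch key $T$, then $\|\nabla H(y)\|\ge1/3$.*

*(c) If $y$ touches none of the keys $i,\dots,T$, then $m_i=0$ near $y$, and $(R,S)$ and $(R_i,S_i)$ have the same values and gradients at $y$.*

*Proof.* See Appendix A. ∎

### 4.2 The Cost of a Stage

Draw the keys independently from $\mathcal N(0,I/r)$. A *noise vector* is a vector $A\sim\mathcal N(0,I/(4r))$. We write $\bar A=A$ if $\|A\|\le1$ and $\bar A=0$ otherwise.

Each of our two oracles $O$ will come with simplified oracles $O_1,\dots,O_T$ on the same probability space. They have the following properties for some $\beta>0$.

**(O1)** An answer of $O$ involves at most $T$ noise vectors. If these have norm at most one, the keys are regular, and the query touches none of the keys $i,\dots,T$, then $O$ and $O_i$ give the same answer.

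**(O2)** Suppose that all earlier queries were answered by oracles $O_j$ with $j\le i$. Then an answer of $O_i$ can be computed from $\theta_1,\dots,\theta_{i-1}$, previously disclosed data, and the following newly disclosed data:

- auxiliary random variables that are independent of $\theta_i,\dots,\theta_T$ given the past;
- the scores $a_i,b_i$ of the query;
- a vector $B\theta_i+A$, where $A$ is a fresh noise vector and the matrix $B$ is determined by the preceding data.

Given the data disclosed before the query, $\mathbb E\|B\|^2\le\beta$.

**Lemma 4.2.** *Assume (O1) and (O2). Let $1\le N\le T/(20000\beta)$ and $r\ge2/\beta+C_1\log(2NT)$, where $C_1$ is a sufficiently large absolute constant. For every algorithm making $N$ queries to $O$, there are regular keys for which the probability of touching key $T$ is at most $1/4$.*

*Proof.* Define a *staged run* with a counter that starts at $1$. If a query touches the key indexed by the counter, the counter is raised by one. The query is then answered by the oracle indexed by the counter. The run ends if the counter exceeds $T$.

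Put $N_0=\lfloor1/(10^4\beta)\rfloor$. Call stage $i$ *short* if it is completed and at most $N_0$ queries arrive while the counter equals $i$. We claim that this has probability at most $1/10$. The claim is trivial if $N_0=0$, so let $N_0\ge1$.

Condition on the algorithm's random seed, the earlier keys, and the history up to the moment when the counter becomes $i$. The key $\theta_i$ still has law $\mathcal N(0,I/r)$. Freeze the counter, and let $O_i$ answer the pending query, if there is one, and the next $N_0$ queries. If stage $i$ is short, one of these at most $2N_0$ queries touches key $i$.

By (O2), all information about $\theta_i$ consists of adaptively chosen linear measurements that are exact or have Gaussian noise. Its conditional law thus remains Gaussian, with covariance $\Sigma\preceq I/r$. An exact scalar measurement reduces $\operatorname{tr}\Sigma$ by at most $\|\Sigma\|\le1/r$. The measurement $B\theta_i+A$ reduces it by

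$$\operatorname{tr}\Big(\Sigma B^{\mathsf T}\big(B\Sigma B^{\mathsf T}+\tfrac1{4r}I\big)^{-1}B\Sigma\Big)\le4\|B\|^2.$$

The expected reduction per query is at most $2/r+4\beta\le5\beta$. The final conditional mean $\bar\theta$ therefore satisfies

$$\mathbb E\|\bar\theta\|^2=1-\mathbb E\operatorname{tr}\Sigma\le10N_0\beta\le10^{-3}.$$

A disclosed score equals its own conditional expectation, so it is at most $10\|\bar\theta\|$. Touching key $i$ thus requires $\|\bar\theta\|>1/10$. Markov's inequality proves the claim.

A completed stage that is not short takes more than $1/(10^4\beta)$ queries. To complete all stages with $N$ queries, at least $T/2$ of them must be short. This has probability at most $1/5$.

It remains to compare the staged run with the true run. Given the past, keys with index above the counter are independent Gaussians. The probability that any query touches such a key is at most $2NTe^{-r/200}$. Gaussian norm concentration bounds the probability of an irregular key, or of a noise vector with norm above one, by $O(NTe^{-cr})$ with an absolute $c>0$. For large $C_1$, these events together have probability at most $1/100$.

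Outside these events, (O1) shows that the two runs agree until the staged run ends, and touching key $T$ ends it. Conditioned on regular keys, the true run therefore touches key $T$ with probability at most $0.21/0.99<1/4$. Some regular choice of keys satisfies the same bound. ∎

### 4.3 Redrawn Noise

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge1$, $D\ge1$, $0<\varepsilon\le c$, and let $\mu$ be any probability measure on $[0,1]$. For every algorithm using at most*

$$c\,D\,\varepsilon^{-4}\,V_\mu(C\varepsilon)$$

*evaluations, there is an instance satisfying Assumptions 1–3 on which the output has $\|\nabla F\|\le\varepsilon$ with probability at most $1/4$. The dimension is polynomial in $D/\varepsilon$, and each evaluation is the value and gradient of a fresh scenario.*

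*If $\mu$ is the point mass at $1-\alpha\in(0,1)$, the scenarios can be chosen infinitely differentiable, with Hessians bounded by an absolute constant. In this version, $c$ depends on $\alpha$ and $s$.*

*Proof.* **The instance.** Put $\tau=4C_0\varepsilon\le1/4$ and $T=\lfloor D/\tau^2\rfloor$. At the end of the proof we choose $\sigma\in(0,1/2]$, a smooth nondecreasing function $q$, and a function $\psi$ such that

$$|q|_s\le\tfrac12,\qquad|\psi|_s\le\tfrac\sigma2,\qquad q'\ge\sigma\ \text{on }\operatorname{supp}\psi,\qquad\int\psi\,d\mu=\tau.\tag{6}$$

With $y=x/\tau$, define

$$Q(x,u)=q(u)+C_0^{-1}\big[\tau^2R(y)-\tau\psi(u)S(y)\big].$$

By Lemma 4.1(a), we have $0\le\partial_uQ\le1$ almost everywhere, and $\partial_uQ\ge\sigma/2$ almost everywhere on $\operatorname{supp}\psi$. Thus $Q(x,\cdot)$ is a quantile function. The same bounds give Assumption 3. Moreover,

$$F(x)=\int q\,d\mu+C_0^{-1}\tau^2H(x/\tau).$$

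Hence Assumption 1 holds. By Lemma 4.1(b), $\|\nabla F(x)\|\ge\tau/(3C_0)>\varepsilon$ unless $y$ touches key $T$.

A scenario $\xi=(\Theta,A)$ consists of a uniform variable $\Theta\in[0,2]$ and an independent noise vector. Set

$$g(x,\xi)=Q\big(x,\operatorname{dist}(\Theta+\langle\bar A,x^0\rangle,2\mathbb Z)\big).$$

At a fixed $x$, the phase $\Theta+\langle\bar A,x^0\rangle$ is uniform modulo $2$ and independent of $A$, and $g$ is almost surely differentiable. By symmetry of $A$, the value and gradient have the joint law of

$$Q(x,U),\qquad\nabla_xQ(x,U)+\partial_uQ(x,U)\,(\bar A,0,\dots,0),\tag{7}$$

with $U$ uniform on $[0,1]$ and independent of $A$. This proves Assumption 2. We take (7) as the oracle $O$.

**The simplified oracles.** Define $O_i$ by replacing $R,S,\bar A$ in (7) with $R_i,S_i,A$. Within the factor $\partial_uQ$, also clip $S_i$ to $[-11,11]$. The clipping has no effect for regular keys. It ensures that this factor, which we call $f$, is at least $\sigma/2$ whenever $\psi(U)\ne0$. Lemma 4.1(c) gives (O1).

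Once $U$, the scores of key $i$, and the earlier keys are known, the only unknown part of the answer lies in the workspace block of the gradient. It equals $f\,(B\theta_i+A)$, where

$$B=-\frac{10\,\psi(U)\,\gamma\big(8\prod_{j<i}m_j-5\big)}{C_0f}\,\varrho'(y^0),$$

with $B=0$ if $\psi(U)=0$. Since $\|\varrho'\|\le1$, we have $\|B\|\le2|\psi(U)|/\sigma$. Thus (O2) holds for every $\beta\ge4\|\psi\|_2^2/\sigma^2$.

Count the output as one more query. By Lemma 4.2, an algorithm with at most $T/(20000\beta)-1$ evaluations succeeds with probability at most $1/4$ on some instance.

**General measures.** Take $q(u)=u/2$ and $\sigma=1/2$. Let $\psi$ be one quarter of the function in Lemma 2.1(e) for $\delta=4\tau$. Then (6) holds, and we may take $\beta=64\tau^2/V_\mu(4\tau)$. Since $T\ge D/(2\tau^2)$, the stated bound follows with $C=16C_0$. Lemma 4.2 allows a dimension $(T+1)r$ that is polynomial in $D/\varepsilon$.

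**Point masses.** Take $q(u)=-\frac12\pi^{-s}\cos(\pi u)$, $\sigma=\frac12q'(1-\alpha)$, and

$$\psi(u)=\tau\varphi\Big(\frac{u-1+\alpha}{h}\Big),\qquad h=\Big(\frac{2|\varphi|_s\tau}{\sigma}\Big)^{1/s}.$$

For small $\varepsilon$, condition (6) holds, $\tau\le h\le1$, and $\psi$ is supported in $(0,1)$. Since $\|\psi\|_2^2\le2\tau^2h$, the lower bound has order $D\varepsilon^{-4-1/s}$, as required by Lemma 2.1(b).

The compositions of $q$ and $\psi$ with $\operatorname{dist}(\cdot,2\mathbb Z)$ are smooth. The chain rule and Lemma 4.1(a) give

$$\|\nabla_x^2g\|\le\|q''\|_\infty+1+\tau\|\psi''\|_\infty+2\|\psi'\|_\infty+\|\psi\|_\infty/\tau\le5+\|\varphi''\|_\infty .\qquad∎$$

Theorems 3.3 and 4.3 match up to constant factors in the cost and in $\varepsilon$. Together with Lemma 2.1, they give the classification stated in the introduction.

### 4.4 Reusable Scenarios

Methods based on a fixed sample evaluate each scenario many times. To cover them, let $\xi_1,\xi_2,\dots$ be hidden independent scenarios with a common law. A query $(x,j)$ returns $g(x,\xi_j)$ and $\nabla_xg(x,\xi_j)$ and counts as one evaluation. Both $x$ and $j$ may be chosen adaptively.

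Suppose that the scenario gradients are $1$-Lipschitz and have bounded variance, and that $\mathbb Eg(\cdot,\xi)$ has initial gap at most $D$, where $D\ge1$. Then $O(D\varepsilon^{-3})$ evaluations yield a point at which $\|\nabla\mathbb Eg\|$ has expectation at most $\varepsilon$ [8]. No such result holds for quantiles.

**Theorem 4.4.** *For $0<\alpha<1$ and $s\ge1$, there is $c>0$ with the following property. Let $\mu$ be the point mass at $1-\alpha$, let $D\ge1$, and let $0<\varepsilon\le c$. For every algorithm using at most $cD\varepsilon^{-3-1/s}$ evaluations of reusable scenarios, there is an instance of sufficiently large dimension on which the output has $\|\nabla F\|\le\varepsilon$ with probability at most $1/4$. The scenarios have $1$-Lipschitz gradients, and evaluations of fresh scenarios satisfy Assumptions 1–3.*

*Proof.* **The instance.** Fix a smooth, even, $2$-periodic function $q$ that is nondecreasing on $[0,1]$ and has slope one near $1-\alpha$. Let $\sigma\in(0,1/2]$ be a small constant depending only on $\alpha$ and $s$. Put

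$$\tau=4C_0\varepsilon/\sigma,\qquad T=\lfloor D/\tau\rfloor,\qquad h=(2|\varphi|_s\tau)^{1/s}.$$

Let $\psi$ be the odd $2$-periodic extension of $\tau\varphi((u-1+\alpha)/h)$ from $[0,1]$. For small $\varepsilon$, it is smooth and $|\psi|_s\le1/2$.

We use the chain without rescaling, so $y=x$. A scenario consists of independent uniform variables $\Theta_0,\dots,\Theta_T\in[0,2]$ and noise vectors $A_1,\dots,A_T$. Define

$$W_i=\psi(\Theta_0+\Theta_i)\,\theta_i+\bar A_i,$$

$$\Phi(x,\xi)=\Theta_0+\sum_{i=1}^T\gamma(4\chi_i)\Theta_i-\frac{10}{C_0}\sum_{i=1}^T\eta_i\langle W_i,\varrho(x^0)\rangle,$$

$$g(x,\xi)=\sigma\big[\tau C_0^{-1}R(x)+q(\Phi(x,\xi))\big].$$

By Lemma 4.1(a), the gradient and Hessian of $\Phi$ are bounded by an absolute constant. For small $\sigma$, we therefore have $\|\nabla^2_xg\|\le1$, and any two scenario gradients at the same point differ by at most one.

**The quantile function.** Set

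$$\Gamma_x(t)=t-\psi(t)S(x)/C_0,\qquad z(x)=\frac{10}{C_0}\Big(\sum_i\eta_i\Big)\varrho(x^0).$$

The map $\Gamma_x$ is odd, has slope in $[1/2,3/2]$, and satisfies $\Gamma_x(t+2)=\Gamma_x(t)+2$.

The sum of the first two terms of $\Phi$ is uniform modulo $2$ and independent of the noise vectors. If $\eta_i>0$, then $\chi_i>3/4$ and all other $\chi_j$ are below $1/4$, so this sum equals $\Theta_0+\Theta_i$. Modulo $2$, the phase $\Phi(x,\xi)$ thus has the law of $\Gamma_x(\Theta)-Z_x$. Here $\Theta$ is uniform on $[0,2]$, and $Z_x=\langle\bar A,z(x)\rangle$ is independent of $\Theta$ and symmetric. Consequently, for $t\in[0,1]$,

$$\mathbb P(\operatorname{dist}(\Phi,2\mathbb Z)\le t)=\tfrac12\mathbb E\big[\Gamma_x^{-1}(Z_x+t)-\Gamma_x^{-1}(Z_x-t)\big]=\mathbb E\,\Gamma_x^{-1}(t+Z_x)=:G_x(t).$$

The quantile function of $g(x,\xi)$ is therefore

$$Q(x,u)=\sigma\big[\tau C_0^{-1}R(x)+q(G_x^{-1}(u))\big].$$

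Keep $T$ and $\psi$ fixed, let $r\to\infty$, and restrict $x$ to any line of unit speed. Derivatives of $S$ and $z$ of each fixed order are bounded independently of $r$, the line, and the regular keys. Hence $Z_x$ and its derivatives are bounded and have second moments $O(1/r)$.

Differentiation under the expectation shows that $G_x(t)-\Gamma_x^{-1}(t)$ and its partial derivatives of each fixed order tend to zero uniformly. Since $G_x'\ge2/3$, the same holds for $G_x^{-1}(u)-\Gamma_x(u)$. Thus $Q$ and its derivatives differ by a uniform $o(1)$ from those of

$$Q_\infty(x,u)=\sigma\big[\tau C_0^{-1}R(x)+q\big(u-\psi(u)S(x)/C_0\big)\big].$$

For small $\sigma$, the function $Q_\infty$ satisfies the bounds of Assumption 3 with $1/2$ in place of $1$. For small $\varepsilon$, the choice of $q$ gives

$$Q_\infty(x,1-\alpha)=\sigma q(1-\alpha)+\sigma\tau C_0^{-1}H(x).$$

Lemma 4.1 now shows that Assumptions 1 and 3 hold for large $r$, and Assumption 2 follows from (3). Also, $\|\nabla F(x)\|\ge4\varepsilon/3-o(1)>\varepsilon$ unless $x$ touches key $T$.

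**The simplified oracles.** Define $O_i$ by replacing $R$ with $R_i$, $m_i$ with zero, and each $\bar A_j$ with $A_j$. Lemma 4.1(c) gives (O1). An answer of $O_i$ is determined by the earlier keys and by the variables

$$\Theta_0,\dots,\Theta_i,\qquad A_1,\dots,A_{i-1},\qquad\psi(\Theta_0+\Theta_i)\theta_i+A_i$$

of the queried scenario.

The first time that $O_i$ evaluates a scenario, its variables $\Theta_i$ and $A_i$ have not yet been used. Thus $B=\psi(\Theta_0+\Theta_i)I$ has conditional second moment $\|\psi\|_2^2\le2\tau^2h$. Further evaluations of that scenario by $O_i$ need no new data, so we take $B=0$ for them.

Hence (O2) holds with $\beta=2\tau^2h$. Lemma 4.2, with the output counted as a query, gives a lower bound of order $T/\beta$. This is of order $D\varepsilon^{-3-1/s}$. ∎

## 5 Conclusion

Under Assumptions 1–3 and (MF), successive linear programming can enforce any constraint of the form (1) by weighting its evaluations according to rank. With redrawn noise, its cost is optimal among dimension-independent bounds, up to constant factors in the cost and the tolerance. Expectation constraints are the cheapest members of this family, and chance constraints are the most expensive.

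Two questions remain open. With reusable smooth scenarios, our bounds for chance constraints differ by a factor $1/\varepsilon$. In addition, both lower bounds use high dimension and noise whose law depends on $x$, and they do not determine the complexity in a fixed dimension.

## Appendix A. Proofs

*Proof of Lemma 4.1.* Here $C$ denotes absolute constants.

(a) Differentiate along a line with unit direction $v=(v^0,\dots,v^T)$. The derivatives of $\varrho$ are bounded independently of $r$, so

$$|\dot a_i|+|\ddot a_i|\le C,\qquad|\dot b_i|\le C\|v^i\|,\qquad|\ddot b_i|\le C\|v^i\|^2.$$

Since $1-\gamma$ is nonnegative and has bounded second derivative, $(\gamma')^2\le C(1-\gamma)$. Therefore

$$|\dot m_j|\le C\sqrt{1-m_j}\,\|v^j\|,\qquad|\ddot m_j|\le C\|v^j\|^2.$$

For $j<k$, put $\Pi_j=\prod_{l<j}m_l$ and $\Pi_{jk}=\prod_{l<k,\,l\ne j}m_l$. Each $\chi_i$ is affine in each $m_j$, and telescoping gives

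$$\sum_i\Big|\frac{\partial\chi_i}{\partial m_j}\Big|\le2\Pi_j,\qquad\sum_i\Big|\frac{\partial^2\chi_i}{\partial m_j\partial m_k}\Big|\le2\Pi_{jk}.\tag{8}$$

Consider independent trials with success probabilities $m_l$. The possible positions of the first failure define disjoint events, and so do those of the first two failures. Hence

$$\sum_j(1-m_j)\Pi_j\le1,\qquad\sum_{j<k}(1-m_j)(1-m_k)\Pi_{jk}\le1.$$

Together with $\sum_j\|v^j\|^2\le1$, the Cauchy–Schwarz inequality yields

$$\sum_j\Pi_j(|\dot m_j|+|\ddot m_j|)+\sum_{j<k}\Pi_{jk}|\dot m_j||\dot m_k|\le C.$$

By (8), $\sum_i(|\dot\chi_i|+|\ddot\chi_i|)\le C$. The chain rule gives the same bound for the $\eta_i$.

It follows that $\sum_i\eta_if_i$ and its first two derivatives are bounded whenever the $f_i$ and their first two derivatives are uniformly bounded. This covers $S$ and the terms of $R$ that contain $\eta_i$. The remaining terms of $R$ have a block diagonal Hessian with bounded blocks. Finally, $H(0)=T+1$ and $H\ge T+1-24200T-33$.

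(b) We first show that

$$\|\varrho(v)-\lambda\varrho'(v)\theta\|\ge\tfrac13\qquad\text{if }\|\theta\|\ge0.9,\ \lambda\ge10,\ \langle\theta,\varrho(v)\rangle\le0.3.\tag{9}$$

The matrix $\varrho'(v)$ has eigenvalue $\zeta^{-3}$ along $v$ and $\zeta^{-1}$ on $v^\perp$, where $\zeta^{-2}=1-\|\varrho(v)\|^2$. If $\|\varrho(v)\|\le1/2$, then $\|\lambda\varrho'(v)\theta\|\ge9(3/4)^{3/2}>1$, and (9) follows.

Otherwise, the signed component of $\theta$ along $v$ is less than $0.6<\|\theta\|/\sqrt2$. The angle between $\theta$ and $v$ is then at least $45^\circ$. The same holds for $\varrho'(v)\theta$, because $\varrho'(v)$ shrinks the parallel component more than the orthogonal one. The norm in (9) is thus at least $\|\varrho(v)\|/\sqrt2>1/3$.

Write $H=\sum_i\zeta(y^i)-E$, where $E$ is the following function of the scores:

$$E=2200\sum_ib_i\gamma(b_i)+\sum_i\eta_if_i,\qquad f_i=a_i+\gamma(a_i)(b_i+11),\qquad|f_i|\le33.$$

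Suppose that $2<b_j<3$ for some $j$. By (8), the contribution to $\partial E/\partial b_j$ through the functions $\eta_i$ has absolute value at most $16\cdot2\cdot2\cdot33=2112$. The other contributions total at least $2200$. Hence $\partial E/\partial b_j\ge1$, and (9) applies to block $j$ of $\nabla H$.

Otherwise, every $m_j$ is $0$ or $1$ and has zero gradient. Since $b_T\le1$, there is a first index $i$ with $b_i\le2$. Then $\eta_i=1$, all other $\eta_j$ vanish, and all their gradients vanish.

- If $a_i\le3$, then $\partial E/\partial a_i\ge1$ and $\partial E/\partial a_j=0$ for $j\ne i$. Apply (9) to block $0$.
- If $a_i>3$, then $\partial E/\partial b_i\ge\gamma(a_i)=1$. Apply (9) to block $i$.

(c) Near $y$ we have $b_i<2$, so $m_i=0$ and $S=S_i$. For $j\ge i$, the functions $\gamma(a_j)$ and $\gamma(b_j)$ vanish at $y$ together with their gradients. The same is then true of the terms removed from $R$. ∎

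## Appendix B. Estimations

*Proof of Lemma 2.1.*

(a) Testing with constants shows that an admissible $w$ has integral one. Hence $\|w\|_2\ge1$.

For the upper bound, partition $[0,1]$ into $k=\lceil\delta^{-1/s}\rceil$ equal cells. Let $\mathcal P$ be the orthogonal projection onto the piecewise polynomials of degree less than $s$. On a cell, the squares of the first $s$ orthonormal Legendre polynomials sum to at most $k\sum_{j<s}(2j+1)=s^2k$. Therefore

$$\|\mathcal P\psi\|_\infty\le s\sqrt k\,\|\psi\|_2,\qquad\|\mathcal P\psi\|_\infty\le s\|\psi\|_\infty.$$

Let $w$ represent the functional $\psi\mapsto\int\mathcal P\psi\,d\mu$ on $L^2(0,1)$. Then $\|w\|_2^2\le s^2k$. If $|\psi|_s\le1$, Taylor expansion at the midpoint of each cell gives

$$\|\mathcal P\psi-\psi\|_\infty\le(1+s)(2k)^{-s}/s!\le\delta.$$

Thus $w$ is admissible. For a point mass, $w$ is supported on one cell, and it is constant there if $s=1$.

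(b) The Cauchy–Schwarz inequality gives

$$V_\mu(\delta)\ge\delta^2/\|\psi\|_2^2\qquad\text{if }|\psi|_s\le1\text{ and }\int\psi\,d\mu=2\delta.\tag{10}$$

For the point mass at $u_0$ and small $\delta$, take $\psi(u)=2\delta\varphi((u-u_0)/h)$ with $h=(2|\varphi|_s\delta)^{1/s}$. Then $V_\mu(\delta)\ge1/(8h)$. Part (a) supplies the upper bound.

(c) An $L^2$ density of $\mu$ is admissible for every $\delta$. Conversely, if $V_\mu$ is bounded, the minimizers have a weak accumulation point $w$ as $\delta\to0$. It satisfies $\int\psi w\,du=\int\psi\,d\mu$ for all polynomials $\psi$, so it is a density of $\mu$.

(d) The interval $[1-h,1]$ has mass $h^\lambda$. Spreading this mass uniformly over the interval gives an $h^{1+\lambda}$-admissible density with squared norm $O(h^{2\lambda-1})$.

For the reverse bound, take $\psi(u)=(u-1+h)_+$. Then $\int\psi\,d\mu=h^{1+\lambda}/(1+\lambda)$ and $\|\psi\|_2^2=h^3/3$. Apply (10) with $h^{1+\lambda}=2(1+\lambda)\delta$.

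(e) Put $W=\frac12V_\mu(\delta)^{1/2}$. The ball of radius $W$ in $L^2(0,1)$ is weakly compact and contains no admissible function. Weak lower semicontinuity and Sion's minimax theorem give

$$\delta<\min_{\|w\|_2\le W}\ \sup_{|\psi|_s\le1}\Big(\int\psi\,d\mu-\int_0^1\psi w\,du\Big)=\sup_{|\psi|_s\le1}\Big(\int\psi\,d\mu-W\|\psi\|_2\Big).$$

Choose $\psi$ with $|\psi|_s\le1$ and $\int\psi\,d\mu>\delta+W\|\psi\|_2$. Multiplying it by $\delta/\int\psi\,d\mu<1$ gives a function with $\mu$-integral $\delta$ and $L^2$ norm at most $\delta/W$. ∎
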